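\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\NFA}{NFA}
\DeclareMathOperator{\slc}{slc}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\suf}{suf}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title{Lower bounds for nondeterministic automata on words of equal length, tight for odd lengths over ten or more letters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an alphabet of $b\ge 2$ letters, and let $q_b(n)$ be the least $q$ such that nondeterministic finite automata (NFAs) with $q$ states shatter the set $B_n$ of all $n$-letter words. A construction of Kjos-Hanssen, Felix, Kim, Lamb and Takahashi yields
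\[
	q_b(n)\le 1+b+\dots+b^m,\qquad m=\lfloor n/2\rfloor.
\]
We prove that this bound is asymptotically optimal when $n$ is odd and $b\ge 10$. In that case, for almost every $L\subseteq B_n$, an NFA that agrees with $L$ on $B_n$ needs $(1-o(1))(1+b+\dots+b^m)$ states.

For every $b\ge 2$ and both parities of $n$, we prove the lower bound $(1-o(1))(b^m+b^{n-m-2})$. Over two letters this is asymptotically $3/4$ of the size of their construction for odd $n$, and $5/8$ for even $n$. Optimality for odd $n$ and $2\le b\le 9$ remains open.
\end{abstract}

\section{Introduction}

This article asks how many states an NFA needs if it must accept prescribed words of length $n$, reject the other words of length $n$, and may behave arbitrarily on other lengths. Upper bounds of order $b^{n/2}$ go back to Shallit and Breitbart \cite{SB} and Gruber and Holzer \cite{GH}. The automaton of \cite{GH} has one tree for prefixes and another for suffixes. Kjos-Hanssen, Felix, Kim, Lamb and Takahashi \cite{KFKLT}, using an idea of Hyde and Kjos-Hanssen \cite{HK}, folded the two trees into a single tree of depth $m=\lfloor n/2\rfloor$.

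The standard lower bounds, by counting automata or by covering a matrix with rectangles, stop at about $b^m$. They account only for the leaves of the tree. We show that for odd $n$ and $b\ge 10$ the internal nodes are needed as well, up to $o(b^m)$ states (Theorem~\ref{thm:main}). A weaker bound, still larger than $b^m$ by a constant factor, holds for all $b\ge2$ and both parities (Theorem~\ref{thm:all}).

\subsection{Dimension}

Throughout, $b\ge 2$ is fixed, the alphabet is $[b]=\{0,\dots,b-1\}$, and $B_n=[b]^n$. The empty word is $\lambda$, and $x^R$ is $x$ written backwards.

\begin{definition}
For a family of sets $\mathcal H$ and a set $C$, put $\mathcal H\cap C=\{H\cap C\mid H\in\mathcal H\}$. If this is the whole power set of $C$, then $\mathcal H$ \emph{shatters} $C$. The largest size of a shattered set is the \emph{VC dimension} $\dim_{\VC}(\mathcal H)$.
\end{definition}

\subsection{Automata}

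Our NFAs have no $\lambda$-transitions, and may have any number of start and accept states. The upper bound uses one of each, so the results hold under any of the usual conventions. We write $L(M)$ for the language of $M$, and $\NFA_b(q)$ for the class of languages of $q$-state NFAs over $[b]$.

\begin{definition}
The \emph{slice complexity} $\slc(L)$ of $L\subseteq B_n$ is the least number of states of an NFA $M$ with $L(M)\cap B_n=L$. Let
\[
	q_b(n)=\max_{L\subseteq B_n}\slc(L)=\min\{q\mid \dim_{\VC}(\NFA_b(q)\cap B_n)=b^n\}.
\]
\end{definition}

\begin{remark}
The bound in \cite{KFKLT} is stated for nondeterministic state complexity. The automata constructed there also accept words of other lengths, and we read the bound as one on $\slc$. If $L(M)=L$ is required, then a useful state occurs at only one position of the input, and lower bounds for the separate positions can be added. That problem is treated by Duarte, Moreira, Prigioniero and Reis \cite{DMPR}. For slices a state may be reused at many positions, and our task is to limit this reuse.
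\end{remark}

\subsection{Probability}

A property holds for \emph{almost every} $L\subseteq B_n$ if a uniformly random $L$ has it with probability tending to $1$ as $n\to\infty$. The following two inequalities are the only outside results that our proofs use.

\begin{theorem}[Harris \cite{Harris}; McDiarmid \cite{McD}]\label{thm:prob}
Let $L$ be a uniformly random subset of a set of size $\nu$.
\begin{enumerate}
\item If the events $\mathcal E_1,\dots,\mathcal E_p$ are preserved when elements are removed from $L$, then $\Pr(\bigcap_i\mathcal E_i)\ge\prod_i\Pr(\mathcal E_i)$.
\item If adding or removing one element changes $f(L)$ by at most $d$, then $\Pr(f\le \mathbb Ef-\tau)\le\exp(-2\tau^2/(\nu d^2))$ for all $\tau>0$.
\end{enumerate}
\end{theorem}

\section{Main results}

We use the abbreviations
\[
	m=\lfloor n/2\rfloor,\quad m'=n-m-1,\quad N=b^m,\quad N'=b^{m'},\quad \theta=\frac1{b-1},\quad r=1+\theta=b\theta.
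\]
Thus $1+b+\dots+b^m=rN-\theta$. Each word in $B_n$ has the form $xay$ with $\abs x=m$, $a\in[b]$ and $\abs y=m'$. We call $x$ its \emph{row} and $y$ its \emph{column}.

We begin with the construction of \cite{KFKLT}. It is given there for $b=2$ and carries over unchanged.

\begin{definition}\label{def:tree}
Let $n\ge1$ and $L\subseteq B_n$. The \emph{folded tree} for $L$ has a state $p_x$ for each word $x$ with $\abs x\le m$, and its start state is $p_\lambda$. For $\abs x<m$ and $a\in[b]$ it has the \emph{tree transitions} $p_x\xrightarrow{a}p_{xa}$ and $p_{xa}\xrightarrow{a}p_x$. Let $c=\lambda$ if $n$ is odd and $c=1$ if $n$ is even. The accept state is $p_c$. For each $xay\in L$ with row $x$ there is a further transition $p_x\xrightarrow{a}p_{cy^R}$.
\end{definition}

\begin{theorem}[\cite{KFKLT}]\label{thm:upper}
$q_b(n)\le 1+b+\dots+b^m$.
\end{theorem}
\begin{proof}
Tree transitions change the depth by one, so by parity an accepting path of length $n$ must use a transition between leaves. It needs $m$ steps before that transition and $m'$ steps after it. Hence it goes straight down and straight up, and the folded tree accepts exactly $L$ within $B_n$.
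\end{proof}

The lower bound has three steps. First, for a random $L$, many words have a transition that serves no other word. Second, if there are few states, then the transitions in the middle of the input form cycles. This forces a row either to reach its state along a shortest path, or to postpone the transitions that serve its words. Rows of the first kind generate a tree of distinct states. Third, for odd $n$ and $b\ge10$, we show that there is too little room for the postponed transitions.

\begin{definition}
Let $M$ be an NFA with state set $Q$, and let $H$ be a set of words that is closed under taking factors. For $u\in Q$, let $X(u)$ consist of the words outside $H$ that label a path from a start state to $u$. Let $Y(u)$ consist of the words outside $H$ that label a path from $u$ to an accept state. Put $X_t(u)=X(u)\cap B_t$ and $Y_t(u)=Y(u)\cap B_t$. A transition $u\xrightarrow{a}v$ is \emph{private} for $w$ if
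\[
	X(u)\,a\,Y(v)\cap B_n=\{w\}.
\]
\end{definition}

The set $H$ will be a small set of discarded words. Since it is closed under factors, every transition $u\xrightarrow{a}v$ satisfies
\begin{equation}\label{eq:extend}
	X(u)\,a\subseteq X(v),\qquad a\,Y(v)\subseteq Y(u).
\end{equation}

\begin{lemma}\label{lem:private}
The following holds for almost every $L\subseteq B_n$. For every NFA $M$ with at most $2N$ states and $L(M)\cap B_n=L$, there is a set $H$, closed under factors and with $\abs H\le N^{0.95}$, such that:
\begin{itemize}
\item[$(*)$] Let $\abs{2t-n}\le2$, $A\subseteq B_t$ and $C\subseteq B_{n-t}$. Let $E\subseteq Q\times Q$ be a union of at most $n$ Cartesian products. If
\[
	\abs A\,\abs C\ge b\abs E+N^2/\sqrt n,
\]
then at least $N^{1.99}$ words of $AC$ have a private transition $u\xrightarrow{a}v$ with $(u,v)\notin E$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $k=bn$ and $\Delta=\lceil N^{0.1}\rceil$. A \emph{list system} on $Q=[q]$, $q\le 2N$, assigns to each $u\in Q$ two sets $\xi(u),\eta(u)$ of words of length at most $n$, subject to two conditions:
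\begin{itemize}
\item the sets $\xi_t(u)=\xi(u)\cap B_t$ and $\eta_t(u)=\eta(u)\cap B_t$ have at most $k$ elements;
\item each word lies in at most $\Delta$ of the sets $\xi(u)$ and at most $\Delta$ of the sets $\eta(u)$.
\end{itemize}
For $u,v\in Q$ and $a\in[b]$, put $W(u,a,v)=\xi(u)\,a\,\eta(v)\cap B_n$. Let $\mathcal W$ be the family of those sets $W(u,a,v)$ that have at least two elements. Then $\abs{\mathcal W}\le4bN^2$, each member has at most $nk^2$ elements, and each word lies in at most $n\Delta^2$ members. Call $w\in L$ \emph{isolated} if there is no $W\in\mathcal W$ with $w\in W\subseteq L$.

\emph{Two properties of a random $L$.}
Fix a list system, and sets $A,C,E$ that satisfy the hypotheses of $(*)$. Let $R$ be obtained from $AC$ by removing every $w$ such that $W(u,a,v)=\{w\}$ for some $(u,v)\in E$ and some $a$. Then $\abs R\ge N^2/\sqrt n$. Put $\mu(w)=\sum_{W\in\mathcal W,\,w\in W}2^{1-\abs W}$. Since
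\[
	\sum_w\mu(w)=\sum_{W\in\mathcal W}\abs W\,2^{1-\abs W}\le 4bN^2,
\]
at least half of the words in $R$ have $\mu(w)\le 8b\sqrt n$. Condition on $w\in L$, apply Theorem~\ref{thm:prob}(1), and use $1-p\ge4^{-p}$ for $0\le p\le 1/2$. This gives
\[
	\Pr(w\text{ is isolated})\ge\frac12\prod_{W\in\mathcal W,\,w\in W}\bigl(1-2^{1-\abs W}\bigr)\ge\frac12\,4^{-\mu(w)}.
\]
So the expected number of isolated words in $R$ is $N^{2-o(1)}$. Adding or removing one word of $L$ changes the number of isolated words by at most $1+n^2k^2\Delta^2=N^{0.2+o(1)}$. By Theorem~\ref{thm:prob}(2), the probability that $R$ has fewer than $2N^{1.99}$ isolated words is at most $\exp(-N^{1.6-o(1)})$. There are only $2^{O(n^3N)}$ choices of the list system and of $A,C,E$. Hence for almost every $L$:
\begin{enumerate}
\item[(i)] for all these choices, $R$ contains at least $2N^{1.99}$ isolated words.
\end{enumerate}
Also $(n+1)b^{nk}2^{-k^2}\to0$, so for almost every $L$:
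\begin{enumerate}
\item[(ii)] there are no $t$, $A'\subseteq B_t$ and $C'\subseteq B_{n-t}$ with $\abs{A'}=\abs{C'}=k$ and $A'C'\subseteq L$.
\end{enumerate}

\emph{Choice of $H$.}
Let $L$ satisfy (i) and (ii), and let $M$ be given. Consider list systems in which every word of $\xi(u)$ labels a path from a start state to $u$, and every word of $\eta(u)$ labels a path from $u$ to an accept state. Choose one that is maximal under inclusion. Call a word \emph{heavy} if it lies in $\Delta$ of the sets $\xi(u)$ or in $\Delta$ of the sets $\eta(u)$. Let $H$ be the set of factors of heavy words. The lists have $O(n^2N)$ entries in all, so $\abs H=O(n^4N^{0.9})$.

By maximality, if $\abs{\xi_t(u)}<k$, then every word of length $t$ leading to $u$ is heavy or lies in $\xi_t(u)$. In particular $X_t(u)\subseteq\xi_t(u)$ in that case. The corresponding statements hold for $\eta$ and $Y$.

\emph{Proof of $(*)$.}
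Let $Z$ be the set of words $\alpha a\beta\in B_n$, with $a\in[b]$, such that $\alpha$ and $\beta$ each occur in some list and at least one of them is in $H$. Then $\abs Z=O(n^6N^{1.9})$. By (i), there are at least $N^{1.99}$ isolated words in $R\setminus Z$. Let $w$ be one of them, and let $u_0,\dots,u_n$ be an accepting path for $w$.

Let $\ell<n$ be greatest with $\abs{\xi_\ell(u_\ell)}<k$; the index $0$ qualifies. Put $u=u_\ell$ and $v=u_{\ell+1}$, and write $w=\alpha a\beta$ with $\abs\alpha=\ell$. We have $\abs{\eta_{n-\ell-1}(v)}<k$, trivially if $\ell=n-1$ and by (ii) otherwise. So $\alpha$ is heavy or in $\xi(u)$, and $\beta$ is heavy or in $\eta(v)$. In all cases both occur in lists. As $w\notin Z$, neither is in $H$. Therefore $w\in X(u)aY(v)$ and $w\in W(u,a,v)\subseteq L$. Since $w$ is isolated, $W(u,a,v)=\{w\}$. Since $w\in R$, we get $(u,v)\notin E$.

Finally, suppose $\alpha'\in X_h(u)$ and $\beta'\in Y_{n-h-1}(v)$ for some $h$. Then $\xi_h(u)$ and $\eta_{n-h-1}(v)$ are both nonempty. As $\abs{W(u,a,v)}=1$, they are singletons, so they equal $\{\alpha'\}$ and $\{\beta'\}$. Thus $\alpha'a\beta'=w$, and the transition is private for $w$.
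\end{proof}

From now on we fix $M$ and $H$ as in the conclusion of Lemma~\ref{lem:private}. We write $q=\abs Q$ and assume that
\begin{equation}\label{eq:small}
	q\le N+(\tfrac12-\gamma)N'
\end{equation}
for a constant $\gamma>0$. All error terms depend only on $b$, $\gamma$ and $n$. The conclusion of Lemma~\ref{lem:private} is preserved if we \emph{reverse} $M$ and $H$, that is, reverse all transitions and words and exchange start and accept states.

\begin{definition}
A word $w=w_1\dots w_n$ is \emph{ordinary} if its prefix and its suffix of length $m-1$ are outside $H$, and there are no $u$ and $t$ with $X_t(u)Y_{n-t}(u)=\{w\}$.

A \emph{private run} of an ordinary word $w$ is an accepting path $u_0,\dots,u_n$ for $w$, together with an index $\ell$, such that the transition from $u_\ell$ to $u_{\ell+1}$ on this path is private for $w$, and $w_1\dots w_\ell\in X(u_\ell)$ and $w_{\ell+2}\dots w_n\in Y(u_{\ell+1})$. The run is \emph{early}, \emph{central} or \emph{late} according as $\ell<m$, $\ell=m$ or $\ell>m$.
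\end{definition}

All but $O(N^{1.95})$ words of $B_n$ are ordinary, and every private transition of an ordinary word comes from a private run. So $(*)$ with $E=\emptyset$ gives, for $A$ and $C$ as there:
\begin{equation}\label{eq:rect}
	\text{if no word of $AC$ has a private run, then }\abs A\,\abs C=o(N^2).
\end{equation}

\begin{definition}
A state $u$ \emph{owns the prefix} $\alpha\in B_t$ if $X_t(u)=\{\alpha\}$ and $\abs{Y_{n-t}(u)}\ge2$. It \emph{owns the suffix} $\beta\in B_t$ if $Y_t(u)=\{\beta\}$ and $\abs{X_{n-t}(u)}\ge2$. Let $P$ and $P^+$ be the sets of owners of prefixes of lengths $m$ and $m+1$. Let $S$ and $S^+$ be the sets of owners of suffixes of lengths $m'$ and $m'+1$.
\end{definition}

A state owns at most one prefix and one suffix of each length, and $P\cap S^+=S\cap P^+=\emptyset$. For a row $x$ and a column $y$, we always regard $x$ and $xa$ as prefixes, and $y$ and $ay$ as suffixes.

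\begin{lemma}\label{lem:own}
\leavevmode
\begin{enumerate}
\item In a private run of $w$, let $t\in\{m,m+1,\ell\}$. If $t\le\ell$, then $u_t$ owns the prefix $w_1\dots w_t$. If $t>\ell$, then $u_t$ owns the suffix $w_{t+1}\dots w_n$.
\item We have $\abs{S^+}\le q-N+o(N)$ and $\abs{P^+}\le q-N'+o(N)$. For even $n$, this may require reversing $M$ first.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The words $w_1\dots w_t$ and $w_{t+1}\dots w_n$ are outside $H$, so they lie in $X(u_t)$ and $Y(u_t)$. Let $t\le\ell$ and $\alpha\in X_t(u_t)$. By \eqref{eq:extend}, $\alpha w_{t+1}\dots w_\ell\in X(u_\ell)$, so privacy gives $\alpha=w_1\dots w_t$. Since $w$ is ordinary, $\abs{Y_{n-t}(u_t)}\ge2$. The case $t>\ell$ is symmetric.

(2) For $t\in\{m,m+1\}$, let $A_t$ be the set of prefixes of length $t$ without an owner, and $C_t$ the set of suffixes of length $n-t$ without an owner. By part (1) and \eqref{eq:rect}, $\abs{A_t}\abs{C_t}=o(N^2)$.

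If $n$ is odd, then $\abs{C_m}\ge bN-q\ge N/2$, so $\abs{A_m}=o(N)$. If $n$ is even, reversal exchanges $\abs{A_m}$ and $\abs{C_m}$, so we may assume $\abs{A_m}\le\abs{C_m}$, and again $\abs{A_m}=o(N)$. Thus $\abs P\ge N-o(N)$. For either parity, $\abs{A_{m+1}}\ge bN-q\ge N/2$, so $\abs{C_{m+1}}=o(N)$ and $\abs S\ge N'-o(N)$. Now use $P\cap S^+=S\cap P^+=\emptyset$.
\end{proof}

We assume that this reversal has been made if needed. In particular $q\ge N-o(N)$.

\begin{definition}
A state $v$ is \emph{slow} if $\abs{Y_t(v)}\ge2$ for every $t>m'$.
\end{definition}

\begin{lemma}\label{lem:slow}
At most $q-N+o(N)$ states of $S$ are not slow.
\end{lemma}
\begin{proof}
If $u$ is not slow, let its \emph{rank} be the least $t>m'$ with $\abs{Y_t(u)}\le1$. If moreover $u\in P$, then its rank is at least $m'+2$. By \eqref{eq:extend}, every successor of such a state is not slow and has smaller rank.

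Fix $0<\epsilon<1/(4b)$, let $n$ be large, and suppose that at least $q-N+\epsilon N$ states of $S$ are not slow. List all states that are not slow in order of increasing rank. Take an initial segment $I$ of the list with $\abs{I\cap S}=\lceil q-N+\epsilon N\rceil$. Every successor of a state in $I\cap P$ lies in $I$.

Let $A$ be the set of rows $x$ such that no state outside $I$ owns $x$, and no state in $I$ owns $xa$ for any letter $a$. Each state excludes at most one row from $A$. The states in $I\cap S$ exclude none, because $S\cap P^+=\emptyset$. Hence
\[
	\abs A\ge N-(q-\abs{I\cap S})\ge\epsilon N.
\]
Let $C$ be the set of suffixes $ay$ such that $ay$ has no owner and the column $y$ has no owner in $I$. By Lemma~\ref{lem:own}(2) and \eqref{eq:small},
\[
	\abs C\ge b(N'-\abs{I\cap S})-\abs{S^+}\ge\tfrac{b-1}2N'-b\epsilon N-o(N)\ge(\tfrac14-b\epsilon-o(1))N.
\]
By \eqref{eq:rect}, some $xay\in AC$ has a private run. We apply Lemma~\ref{lem:own}(1) to it. Since $ay$ has no owner, $u_m$ owns $x$. So $u_m\in I\cap P$, and $u_{m+1}\in I$. But $u_{m+1}$ owns $xa$ or $y$, contrary to the choice of $A$ and $C$.
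\end{proof}

\begin{definition}
Let $F$ be the set of states $u$ such that $X(u)$ has a unique shortest word, and this word has length at most $m$. Call the word $\pre(u)$, and put $i(u)=m-\abs{\pre(u)}\ge0$. Choose $F_0\subseteq F$ containing exactly one state for each value of $\pre$. A row is \emph{good} if it is a value of $\pre$, and \emph{bad} otherwise. Let $s$ be the number of bad rows.
\end{definition}

\begin{lemma}\label{lem:tree}
\leavevmode
\begin{enumerate}
\item Let $\pre(u)=\alpha\alpha'$ with $\alpha\notin H$. On any path labeled $\alpha\alpha'$ from a start state to $u$, the state $u'$ reached after $\alpha$ lies in $F$, and $\pre(u')=\alpha$.
\item $\abs{F_0}\ge r(N-s)-o(N)$.
\item If $u\xrightarrow{a}v$ and $u,v\in F$, then $i(u)\le i(v)$ or $\pre(v)=\pre(u)a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $\alpha\in X(u')$. If $\tilde\alpha\in X(u')$ and $\abs{\tilde\alpha}\le\abs\alpha$, then $\tilde\alpha\alpha'\in X(u)$, so $\tilde\alpha=\alpha$.

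(2) For $0\le h\le m$, the good rows have at least $(N-s)b^{-h}$ prefixes of length $m-h$. By part (1), each of these that is outside $H$ is a value of $\pre$. Sum over $h$.

(3) Since $\pre(u)a\in X(v)$, the word $\pre(v)$ equals $\pre(u)a$ or is shorter.
\end{proof}

It remains to bound $s$. Let $K$ be the set of suffixes $ay\in B_{m'+1}$ such that $ay$ has no owner and every owner of $y$ is slow.

\begin{lemma}\label{lem:bad}
\leavevmode
\begin{enumerate}
\item If $x$ is a bad row and $ay\in K$, then every private run of $xay$ is late.
\item $\abs K\ge bN'-(b+1)(q-N)-o(N)$.
\item $bs\le q-N'+o(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The run is not early, since $ay$ has no owner. Suppose it is central. Then $u_m$ owns $x$, and $u_{m+1}$ owns $y$ and is therefore slow. If $X(u_m)$ contained a word $\alpha$ shorter than $m$, then $\alpha\,a\,Y(u_{m+1})$ would contain two words of length $n$, contradicting privacy. So $\pre(u_m)=x$, whereas $x$ is bad.

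(2) This follows from Lemmas~\ref{lem:own}(2) and \ref{lem:slow}.

(3) Fix a letter $a$. By the same two lemmas and \eqref{eq:small}, the number of words in $K$ that begin with $a$ is at least $N'-2(q-N)-o(N)\ge2\gamma N'-o(N)$. In a late run of $xay$, the state $u_{m+1}$ owns $xa$. So part (1) and \eqref{eq:rect} show that $xa$ has an owner for all but $o(N)$ bad rows $x$. Summing over $a$ gives $bs\le\abs{P^+}+o(N)$, and Lemma~\ref{lem:own}(2) applies.
\end{proof}

For the rest of this section $n=2m+1$ is odd, so $N'=N$ and all our lemmas also hold for the reversed automaton. Define $G$, $\suf(u)$, $j(u)=m-\abs{\suf(u)}$, $G_0$ and good columns from the sets $Y(u)$, just as $F$, $\pre(u)$, $i(u)$, $F_0$ and good rows were defined from the sets $X(u)$. Let $s'$ be the number of bad columns.

When $q\le rN$ and $b$ is large, most states lie in both $F$ and $G$. Such states can typically be reached at many different times, which makes it hard for a transition between them to be private. The next two lemmas make this precise.

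\begin{definition}
Let $z,v\in F\cap G$.
\begin{itemize}
\item A \emph{backward chain} of $z$ is a sequence $z=z_0,z_1,\dots,z_{j(z)}$ in $F\cap G$ such that, for each $k\ge1$, there is a transition from $z_k$ to $z_{k-1}$ and $i(z_k)\le i(z_{k-1})$.
\item A \emph{forward chain} of $v$ is a sequence $v=v_0,v_1,\dots,v_{i(v)}$ in $F\cap G$ such that, for each $k\ge1$, there is a transition from $v_{k-1}$ to $v_k$ and $j(v_k)\le j(v_{k-1})$.
\end{itemize}
States outside $F\cap G$ have no chains. A chain \emph{avoids} $D\subseteq Q$ if none of its terms is in $D$.
\end{definition}

The pigeonhole argument below is modeled on the classical complementarity between the shifted parts of a partition and of its conjugate \cite[I.1.7]{Mac}.

\begin{lemma}\label{lem:cross}
Suppose that $z$ has a backward chain $(z_k)$, that $v$ has a forward chain $(v_h)$, and that $i(z)\le i(v)$ and $j(v)\le j(z)$. Then for every letter $a$, the set $X(z)\,a\,Y(v)\cap B_n$ contains a word beginning with $\pre(z_k)$ for some $k$.
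\end{lemma}
\begin{proof}
The integers $k-i(z_k)$, for $0\le k\le j(v)$, are strictly increasing. The integers $j(v_h)-h$, for $0\le h\le i(z)$, are strictly decreasing. The two lists have $i(z)+j(v)+2$ terms in total. All terms lie in the interval $[-i(z),j(v)]$, which contains only $i(z)+j(v)+1$ integers. So the lists share a value
\[
	d=k-i(z_k)=j(v_h)-h.
\]
Following the backward chain from $z_k$ to $z$ extends $\pre(z_k)$ to a word in $X_{m+d}(z)$. Following the forward chain from $v$ to $v_h$ and then reading $\suf(v_h)$ gives a word in $Y_{m-d}(v)$. Join these two words by the letter $a$.
\end{proof}

\begin{lemma}\label{lem:chains}
Let $b\ge3$ and $q\le rN$, and put $\kappa=1/(1-\theta)$. If $Q\setminus F\subseteq D\subseteq Q$, then at most
\[
	\kappa(\abs D+rs')+o(N)
\]
states have no backward chain avoiding $D$. Symmetrically, if $Q\setminus G\subseteq D\subseteq Q$, then at most $\kappa(\abs D+rs)+o(N)$ states have no forward chain avoiding $D$.
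\end{lemma}
\begin{proof}
Let $U\supseteq D$ be the set of states with no backward chain avoiding $D$. For each good column $y$, fix a path $g_0(y),\dots,g_m(y)$ labeled $y$ that ends in an accept state and has $\suf(g_0(y))=y$. For each $h\le m$ such that the suffix of $y$ of length $m-h$ is outside $H$, place a \emph{token} $(y,h)$ of weight $b^{-h}$ on $g_h(y)$. By the reversed Lemma~\ref{lem:tree}(1), that suffix is $\suf(g_h(y))$, and $j(g_h(y))=h$. If $(y,h)$ is a token, so is $(y,h')$ for every $h'<h$.

At most $b^h$ columns share a suffix of length $m-h$. So each state holds weight at most $1$, and the total weight is at least $r(N-s')-\abs H-1$.

Remove the token $(y,h)$ if $g_{h'}(y)\in U$ for some $h'\le h$, and charge its weight to $g_{h'}(y)$ for the least such $h'$. The remaining tokens lie outside $U$ and weigh at most $q-\abs U$.

Suppose $u\in U$ is charged. Then $u\in G$; put $h=j(u)$. Each column $y$ that charges $u$ ends in $\suf(u)$, satisfies $g_h(y)=u$, and contributes at most $rb^{-h}$. So $u$ is charged at most $r$.

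Suppose in addition that $u\notin D$. Then $u\in F$, and $h\ge1$, since otherwise $u$ alone would be a chain. If $y$ charges $u$, then $u'=g_{h-1}(y)$ has a backward chain avoiding $D$. Let $u'\xrightarrow{a}u$ be the transition on the path for $y$. We cannot have $i(u')\le i(u)$, since then $u$ would have such a chain too. By Lemma~\ref{lem:tree}(3), $a$ is the last letter of $\pre(u)$. Thus all columns that charge $u$ end in the same word $a\suf(u)$. There are at most $b^{h-1}$ of them, so $u$ is charged at most $r/b=\theta$.

Adding up the weights,
\begin{align*}
	r(N-s')-o(N)&\le q-\abs U+r\abs D+\theta(\abs U-\abs D)\\
	&\le rN+\abs D-(1-\theta)\abs U.\qedhere
\end{align*}
\end{proof}

We can now prove that the folded tree is asymptotically optimal.

\begin{theorem}\label{thm:main}
Fix $b\ge10$, and let $n=2m+1\to\infty$. Then almost every $L\subseteq B_n$ satisfies
\[
	\slc(L)\ge(1-o(1))\,\frac{b^{m+1}-1}{b-1}.
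\]
Consequently $q_b(2m+1)\sim(b^{m+1}-1)/(b-1)$.
\end{theorem}
\begin{proof}
Take $L$ as in Lemma~\ref{lem:private}, and let $M$ be an NFA with $q=\slc(L)$ states and $L(M)\cap B_n=L$. By Theorem~\ref{thm:upper}, $q\le rN$, so \eqref{eq:small} holds with $\gamma=1/4$. After reversing if necessary, $s'\le s$. By Lemma~\ref{lem:tree}(2), it suffices to show that $s=o(N)$. So far, Lemmas~\ref{lem:bad}(3) and \ref{lem:tree}(2) give
\begin{equation}\label{eq:apriori}
	s\le\theta N/b+o(N),\qquad \abs{Q\setminus F_0}\le rs+o(N),\qquad \abs{Q\setminus G_0}\le rs+o(N).
\end{equation}
We construct a small set $E$ of pairs of states and apply $(*)$, with $A$ the set of bad rows and $C=K$.

\emph{Construction of $E$.}
For $1\le k\le m$, let $s_k$ be the number of words of length $m-k$ that are prefixes of bad rows. Then $s_k\le\min(s,Nb^{-k})$. For $0\le h\le m$, put
\[
	D_h=(Q\setminus F_0)\cup\{u\in F_0\mid i(u)\le h\text{ and $\pre(u)$ is a prefix of a bad row}\}.
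\]
A bad row is not itself a value of $\pre$, so $\abs{D_h}\le rs+s_1+\dots+s_h+o(N)$. Let $U_h$ be the set of states with no backward chain avoiding $D_h$. Let $V$ be the set of states with no forward chain avoiding $Q\setminus G_0$. By Lemma~\ref{lem:chains},
\begin{equation}\label{eq:UV}
	\abs{U_h}\le\kappa(2rs+s_1+\dots+s_h)+o(N),\qquad\abs V\le2\kappa rs+o(N).
\end{equation}
Let $T=Q\setminus\{u\in G\mid j(u)=0\}$ and $T_h=\{v\in T\cap F\mid i(v)=h\}$. Define
\[
	E=(T\times V)\cup\bigcup_{h=0}^m(U_h\times T_h).
\]
This is a union of $m+2\le n$ products.

\emph{Words in bad rows need $E$.}
Let $z\xrightarrow{a}v$ be private for an ordinary word $w\in AK$. The corresponding private run is late, by Lemma~\ref{lem:bad}(1). Hence $Y(v)$ contains a word shorter than $m$. By Lemma~\ref{lem:own}(1) with $t=\ell$, the set $Y(z)$ contains two words of length at most $m$. So $z,v\in T$.

Suppose $(z,v)\notin E$. Then $v$ has a forward chain, and $v\in G_0$. With $h=i(v)$, the state $z$ has a backward chain $(z_k)$ avoiding $D_h$, and in particular $z\in F_0$. We claim that
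\begin{equation}\label{eq:rare}
	\pre(v)=\pre(z)a\qquad\text{or}\qquad\suf(z)=a\suf(v).
\end{equation}
Otherwise Lemma~\ref{lem:tree}(3) and its reversal give $i(z)\le i(v)$ and $j(v)\le j(z)$. By Lemma~\ref{lem:cross} and privacy, $w$ begins with some $\pre(z_k)$. This word is then a prefix of the bad row of $w$, and $i(z_k)\le i(z)\le h$. So $z_k\in D_h$, a contradiction.

In the first case of \eqref{eq:rare}, $v$ determines $a$ and $z\in F_0$. In the second, $z$ determines $a$ and $v\in G_0$. A transition is private for at most one word. So at most $2q$ ordinary words of $AK$, and hence $O(N^{1.95})$ words of $AK$ in all, have a private transition whose pair of states is outside $E$. By $(*)$,
\begin{equation}\label{eq:need}
	s\abs K\le b\abs E+o(N^2).
\end{equation}

\emph{The size of $E$.}
From \eqref{eq:apriori} we get
\begin{align*}
	\abs T&\le q-(N-s')\le(1+\tfrac1b)\theta N+o(N),\\
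	\sum_{h\ge k}\abs{T_h}&\le\abs{\{v\in F_0\mid i(v)\ge k\}}+\abs{Q\setminus F_0}\le rNb^{-k}+rs+o(N),\\
	\sum_{k\ge1}s_k&\le s+\sum_{k\ge2}Nb^{-k}\le\tfrac2b\theta N+o(N).
\end{align*}
Combine these with \eqref{eq:UV}, $s_k\le s$ and $\kappa r=b/(b-2)$:
\begin{align*}
	\abs E&\le4\kappa rs\abs T+\kappa\sum_{k\ge1}s_k\sum_{h\ge k}\abs{T_h}+o(N^2)\\
	&\le\kappa r\theta sN\Bigl(4\bigl(1+\tfrac1b\bigr)+1+\tfrac2b\Bigr)+o(N^2)
	=\theta sN\,\frac{5b+6}{b-2}+o(N^2).
\end{align*}
On the other hand, Lemma~\ref{lem:bad}(2) gives
\[
	\abs K\ge bN-(b+1)\theta N-o(N)=b\theta N\bigl(b-2-\tfrac1b\bigr)-o(N).
\]
Substituting both estimates in \eqref{eq:need},
\begin{equation}\label{eq:final}
	\Bigl(b-2-\frac1b-\frac{5b+6}{b-2}\Bigr)s\le o(N).
\end{equation}
The coefficient of $s$ is $9/10$ at $b=10$ and increases with $b$. Hence $s=o(N)$.
\end{proof}

The proof also shows that all but $o(N)$ states of $M$ lie in $F_0\cap G_0$. So nearly every state stands both for a prefix of its own and for a suffix of its own, as in Definition~\ref{def:tree}.

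To see how Theorem~\ref{thm:main} relates to earlier methods, recall the general bounds on the VC dimension, for NFAs with one start state.

\begin{theorem}[Ishigami and Tani \cite{IT}]\label{thm:IT}
$(b-1)q^2\le\dim_{\VC}(\NFA_b(q))\le bq^2$.
\end{theorem}

\begin{remark}
The upper bound in Theorem~\ref{thm:IT} shows that $b^m$ states are needed to shatter $B_{2m+1}$. By the lower bound, $\NFA_b(q)$ has at least $2^{(b-1)q^2}$ members. So comparing the number of languages in $\NFA_b(q)$ with the number of subsets of $B_{2m+1}$ can never give more than about $\sqrt r\,b^m$, whereas Theorem~\ref{thm:main} gives $r\,b^m$.

Cutting all words at one position turns an NFA into a cover of a matrix by rectangles; see Pourmoradnasseri and Theis \cite{PT} for covers of random matrices. One side of that matrix has length at most $b^m$, so this method cannot give more than $b^m$.
\end{remark}

\section{Decreasing the alphabet size}

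The hypothesis $b\ge10$ is needed for the sign of the coefficient in \eqref{eq:final}. For $b=2$ we also lose Lemma~\ref{lem:chains}, since then $\theta=1$. We expect the conclusion to hold for small alphabets as well, but have not proved it.

\begin{conjecture}\label{conj}
$q_b(2m+1)\sim(b^{m+1}-1)/(b-1)$ also for $2\le b\le9$.
\end{conjecture}

The lemmas up to Lemma~\ref{lem:bad} hold for every $b\ge2$ and both parities. For odd $n$ they account for the two largest levels of the folded tree.

\begin{theorem}\label{thm:all}
Fix $b\ge2$, and let $n\to\infty$ and $m=\lfloor n/2\rfloor$. Then almost every $L\subseteq B_n$ satisfies
\[
	\slc(L)\ge(1-o(1))\,(b^m+b^{n-m-2}).
\]
In particular, $q_2(2m+1)\ge(\frac32-o(1))2^m$ and $q_2(2m)\ge(\frac54-o(1))2^m$.
\end{theorem}
\begin{proof}
Take $L$ as in Lemma~\ref{lem:private}, let $q=\slc(L)$, and fix $\gamma>0$. If \eqref{eq:small} fails, then $q\ge N+N'/b-\gamma N$. If it holds, then Lemmas~\ref{lem:tree}(2) and \ref{lem:bad}(3) give
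\[
	q\ge r(N-s)-o(N)\ge rN-\theta(q-N')-o(N).
\]
Since $1+\theta=r$ and $\theta/r=1/b$, this says that $q\ge N+N'/b-o(N)$. As $\gamma$ was arbitrary, the theorem follows.
\end{proof}

For odd $n$ this bound also exceeds what counting languages can give, because $1+1/b>\sqrt r$ for all $b\ge2$. Table~\ref{tab} collects the constants.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c|c}
length & alphabet & counting or one cut & this article & folded tree\\ \hline
odd & $b\ge10$ & $1$ & $\mathbf{b/(b-1)}$ & $\mathbf{b/(b-1)}$\\
odd & $3\le b\le9$ & $1$ & $1+1/b$ & $b/(b-1)$\\
odd & $b=2$ & $1$ & $3/2$ & $2$\\ \hline
even & $b\ge3$ & $1$ & $1+1/b^2$ & $b/(b-1)$\\
even & $b=2$ & $1$ & $5/4$ & $2$
\end{tabular}
\caption{Asymptotic bounds on $q_b(n)/b^{\lfloor n/2\rfloor}$. The third and fourth columns are lower bounds, and the last is the upper bound of Theorem~\ref{thm:upper}. Matching bounds are in bold.}\label{tab}
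\end{table}

\end{document}
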